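\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cd}[1]{\texttt{#1}}
\newcommand{\Scan}{\textsc{Scan-Lock}}
\newcommand{\Queue}{\textsc{Queue-Lock}}
\newcommand{\Window}{\textsc{Window-Lock}}
\newcommand{\VL}{\textsc{Voucher-Lock}}
\newcommand{\home}{\operatorname{home}}

\title{Recoverable Mutual Exclusion with Optimal\\ Failure-Adaptive RMR Complexity from CAS and FAS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recoverable mutual exclusion (RME) algorithm is a lock that remains correct when processes crash and restart. Its cost is the number of remote memory references (RMRs) per passage. Dhoked and Mittal gave an $n$-process RME algorithm of cost $O(\min\{\sqrt{F+1},\log n/\log\log n\})$, where $F$ is the number of recent failures, and later bounded the cost by the point contention $c$ as well.

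We present a deterministic RME algorithm of cost
\[
O\Bigl(\min\Bigl\{c,\ \frac{\log F}{\log\log F},\ \frac{\log n}{\log\log n}\Bigr\}\Bigr),
\]
which is constant when $F$ is bounded, in both the cache-coherent and distributed shared memory models. It uses the same notion of recent failure and the same instructions: read, write, compare-and-swap (CAS) and fetch-and-store (FAS). It uses unbounded counters and does not reclaim memory. By a lower bound of Chan and Woelfel, its dependence on $F$ and $n$ is optimal for these instructions. We also prove that no deterministic algorithm with these instructions has a cost bound that depends on $c$ alone and is $o(c)$.
\end{abstract}

\section{Introduction}

A mutual exclusion algorithm, or lock, lets processes take turns in a critical section~\cite{Dij}. With non-volatile main memory, the shared variables of a lock survive a crash, but the registers of the crashed process do not. The \emph{recoverable mutual exclusion (RME)} problem of Golab and Ramaraju~\cite{GR} asks for a lock that stays safe and live in this setting. The usual cost measure is the number of \emph{remote memory references (RMRs)} in one passage through the lock, in the \emph{cache-coherent (CC)} or \emph{distributed shared memory (DSM)} model.

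Without failures, queue locks need only $O(1)$ RMRs~\cite{MCS}. With arbitrarily many failures, the complexity for $n$ processes using read, write, CAS and FAS is $\Theta(\log n/\log\log n)$~\cite{GH17,JJJ19,CW21}. Dhoked and Mittal~\cite{DM20} connected these extremes with a lock of cost $O(\min\{\sqrt{F+1},\log n/\log\log n\})$, where $F$ counts recent failures. Their extended paper~\cite{DM21} adds the point contention $c$ to the minimum. To our knowledge this is the best published failure-adaptive bound. It reaches the worst case after only $(\log n/\log\log n)^2$ failures.

Throughout, logarithms are binary and
\[
\lambda(x)=\frac{\log(x+16)}{\log\log(x+16)} .
\]
The shift makes $\lambda$ increasing on $x\ge0$, with $\lambda(0)=2$.

\begin{table}[t]
\centering\small
\caption{RMRs per passage in the CC and DSM models. FAA is fetch-and-add on $w$ bits.}
\label{tab}
\medskip
\renewcommand{\arraystretch}{1.25}
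\begin{tabular}{|l|l|l|}
\hline
Algorithm & Instructions & RMR complexity\\ \hline\hline
Jayanti, Jayanti and Joshi~\cite{JJJ19} & FAS & $O(\lambda(n))$\\
Dhoked and Mittal~\cite{DM20} & CAS, FAS & $O(\min\{\sqrt{F+1},\lambda(n)\})$\\
Dhoked and Mittal~\cite{DM21} & CAS, FAS & $O(\min\{c,\sqrt{F+1},\lambda(n)\})$\\
Theorem~\ref{thm:main} & CAS, FAS & $O(\min\{c,\lambda(F),\lambda(n)\})$\\ \hline
Katzan and Morrison~\cite{KM} & CAS, FAA & $O(\min\{c,1+\log_w n\})$\\
Theorem~\ref{thm:faa} & CAS, FAS, FAA & $O(\min\{c,1+\log_w(F+1),1+\log_w n\})$\\ \hline
\end{tabular}
\end{table}

\paragraph{Our Contributions:}
We give an RME algorithm with RMR complexity $O(\min\{c,\lambda(F),\lambda(n)\})$ in both memory models (Theorem~\ref{thm:main} and Table~\ref{tab}). The instructions, the correctness properties and the definition of $F$ are those of~\cite{DM20}. The new bound reaches the worst case only when $F=n^{\Omega(1)}$, and it is $O(\log\log n/\log\log\log n)$ for polylogarithmic $F$. Together with the lower bound of Chan and Woelfel~\cite{CW21}, it shows that the complexity of RME with these instructions, as a function of $F$ and $n$, is $\Theta(\lambda(\min\{F,n\}))$.

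In the lock of~\cite{DM20}, a process that is disturbed by a failure moves to another queue, where it may be disturbed again. In ours it waits, at little cost, for the \emph{failed} process to reach the critical section and hand it a small label. The label selects a leaf of small depth in an arbitration tree. Labels are reused through a sliding window, so that only recent failures matter.

We also show that the term $c$ is optimal on its own. For every $c$ and all sufficiently large $n$, every deterministic RME algorithm with these instructions can be forced to incur $c-1$ RMRs at point contention at most $c$ (Theorem~\ref{thm:cont}). We do not claim that the three-term minimum is tight for every combination of $c$, $F$ and $n$.

Our improvement concerns RMR complexity only. Like the main algorithm of~\cite{DM20}, our lock allocates new records as it runs. It also uses unbounded counters, and arrays indexed by them. The locks of~\cite{DM21,KM} use a bounded number of variables.

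\paragraph{Roadmap:}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:ported} develops arbitration trees in the form we need. Section~\ref{sec:window} turns them into a lock whose cost depends on labels supplied by its users, and Section~\ref{sec:main} shows how to supply good labels. Section~\ref{sec:lower} contains the lower bounds. Section~\ref{sec:related} reviews related work, and Section~\ref{sec:concl} gives an extension and open problems.

\section{System Model and Problem Formulation}\label{sec:model}

We use the model of~\cite{GR} as presented in~\cite{DM20}.

\subsection{System and failure model}

Asynchronous processes $1,\dots,n$ communicate through shared variables. Each cycles through five segments: the non-critical section, \cd{Recover}, \cd{Enter}, the critical section (CS) and \cd{Exit}. A process may \emph{fail} at any point. It then loses its private variables and restarts in the non-critical section. Shared variables are unaffected.

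A \emph{passage} runs from the start of \cd{Recover} to the end of \cd{Exit} or to a failure. A \emph{request}, or super-passage, is a maximal sequence of consecutive passages of one process in which all but the last end in failure. It is \emph{pending} from its first step until the process completes \cd{Exit}, when it is \emph{satisfied}.

\subsection{Problem definition}

Call an infinite history \emph{admissible} if every process with a pending request keeps taking steps and begins a new passage after each failure, every CS is finite, and each request suffers finitely many failures. The total number of failures may be infinite. We establish the following properties.
\begin{description}[itemsep=0pt]
\item[Mutual exclusion (ME).] No two processes are in the CS together.
\item[Starvation freedom (SF).] In an admissible history every request is satisfied.
\item[Bounded CS reentry (BCSR).] A process that fails in the CS returns to it in a bounded number of its own steps, unless it fails again.
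\item[Bounded exit and recovery (BE, BR).] \cd{Exit} and \cd{Recover} take a bounded number of steps.
\end{description}
As in~\cite{DM20}, these bounds may depend on $n$.

\subsection{Performance measures}

In the DSM model each variable lies in the memory module of one process, and an access by any other process is an RMR. In the CC model every instruction other than a read is an RMR and invalidates cached copies of its variable. A read is an RMR when the reader has no valid copy. Caches are initially empty.

\begin{definition}[\cite{DM20,DM21}]
The \emph{consequence interval} of a failure lasts from the failure until all requests that began before it are satisfied. For a request $R$, let $F(R)$ be the number of failures whose consequence interval overlaps $R$. Let $c(R)$ be the largest number of requests pending at one time during $R$.
\end{definition}

We use the definition of $F(R)$ only through this immediate consequence.

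\begin{proposition}\label{prop:count}
A failure $f$ is counted in $F(R)$ if it occurs before $R$ ends and some request that began before $f$ is pending at some time during $R$.
\end{proposition}

\subsection{Synchronization primitives and conventions}

\cd{FAS(z,v)} stores $v$ in $z$ and returns the old value. \cd{CAS(z,u,v)} stores $v$ in $z$ if $z=u$, and reports whether it did so. The operation \cd{new} returns an unused record of constant size in the caller's module. Unless stated otherwise, its boolean fields are false and its other fields are \cd{nil}. A line of pseudocode is not atomic: each shared access is a separate step.

Every \cd{await} below spins on a boolean that the waiting process allocated and to which only \cd{true} is ever written. It therefore costs $O(1)$ RMRs in both models. In our upper bounds we count every other shared access as an RMR.

All other loops are bounded. So if a request in an admissible history is never satisfied, its last passage stays forever at one \cd{await}. We then call the process \emph{stuck} there. All statements about stuck processes refer to admissible histories.

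\section{Ported Recoverable Locks}\label{sec:ported}

The RMR bounds in this section are those of Golab and Hendler~\cite{GH17} and Jayanti, Jayanti and Joshi~\cite{JJJ19}, and are not new. We give a construction and proofs because we need unbalanced trees, and because we need progress with infinitely many failures in total, whereas~\cite{JJJ19} states it for finitely many.

\subsection{Signals}

A \emph{signal} is a record with fields \cd{val} and \cd{waiter}. It is the object of~\cite{JJJ19}, extended to carry a value. We write \cd{Post(s)} for \cd{Post(s,true)}.
{\small
\begin{verbatim}
  Post(s,v): CAS(s.val,nil,v); w := s.waiter; if w != nil then w.go := true
  Wait(s):   w := new flag; s.waiter := w
             if s.val = nil then await w.go
             return s.val
\end{verbatim}}

\begin{lemma}\label{lem:signal}
Suppose that calls of \cd{Wait(s)} never overlap. Then \cd{Wait(s)} returns only the first value posted, and it does not wait if that value is already present. If some call of \cd{Post} on $s$ runs to completion, no process is stuck in \cd{Wait(s)}.
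\end{lemma}
\begin{proof}
The field \cd{val} changes once, before any flag is set. This gives the first two claims. A stuck process wrote its flag to \cd{waiter} and then read $\cd{val}=\cd{nil}$. Every complete \cd{Post} reads \cd{waiter} after this, so it finds that flag and sets it.
\end{proof}

\subsection{Ports and sessions}

A \emph{$k$-port lock} has procedures \cd{Acquire(a)} and \cd{Release(a)} for $0\le a<k$. A \emph{session} of a process opens when it calls \cd{Acquire} with no session open, and closes when a call of \cd{Release} returns. A process \emph{holds} the lock from a return of \cd{Acquire} until it next calls \cd{Release}. A failure ends neither a session nor holding. Users obey two rules.
\begin{enumerate}[label=(U\arabic*),itemsep=0pt]
\item Sessions on the same port do not overlap.
\item A session uses one port and lies within one request. \cd{Release} is called only after \cd{Acquire} has returned in the same passage. A process that fails during a session gets back to \cd{Acquire} without waiting, unless it fails again.
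\end{enumerate}
A call of \cd{Acquire} is \emph{initial} if it opens a session, \emph{reentrant} if the caller holds the lock, and \emph{recovering} otherwise. A process is stuck \emph{under} a lock if, in its last passage, it is stuck between the return of \cd{Acquire} and the call of \cd{Release}.

\begin{definition}
A ported lock is \emph{correct} if (U1) and (U2) imply the following.
\begin{enumerate}[label=(P\arabic*),itemsep=0pt]
\item At most one process holds the lock at a time.
\item \cd{Release} and reentrant calls take a bounded number of steps and never wait.
\item If a process is stuck in \cd{Acquire}, then some process is stuck under the lock.
\end{enumerate}
\end{definition}

By (U2) and (P2), a stuck process with an open session is stuck either in \cd{Acquire} or under the lock.

\subsection{A lock of linear cost}

\Scan{} (Algorithm~\ref{alg:scan}) uses the promotion technique of Jayanti and Joshi~\cite{JJ19} and Katzan and Morrison~\cite{KM}.

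\begin{algorithm}[ht]
\caption{\Scan{} with $k$ ports.}\label{alg:scan}
\small
\begin{verbatim}
shared: owner, slot[0..k-1], all pointing to a record with
        port = 0, go = true, done = true
Acquire(a):
S1   if slot[a].done then slot[a] := new record with port = a
S2   r := slot[a]; Promote(); await r.go
Release(a):
S3   slot[a].done := true; Promote()
Promote():
S4   o := owner
S5   if o.done then for b := o.port+1, ..., o.port+k (mod k) do
S6       r := slot[b]; if not r.done then { CAS(owner,o,r); break }
S7   o := owner; o.go := true
\end{verbatim}
\end{algorithm}

\begin{lemma}\label{lem:scan}
\Scan{} is correct, and each call costs $O(k)$ RMRs.
\end{lemma}
\begin{proof}
Call the record in \cd{owner} the owner. It is replaced only after it is done. A record has \cd{go} set only if it is or was the owner, and it becomes done only after that. A holder's record has \cd{go} set and is not done, so it is the owner. This proves (P1). Property (P2) and the cost are clear from the code.

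No record is installed as owner twice. At the first \cd{CAS(owner,o,r)} to do so, $o$ would have been the owner ever since it was read. Then $r$ would be $o$ or an earlier owner, and so would have been done when examined at S6. It follows that the scan which replaces an owner takes place entirely during that owner's tenure.

For (P3), recall that a process which fails in a session calls \cd{Acquire} again and fails finitely often. Hence every write at S1 or S3 is followed by a complete \cd{Promote}, and every successful CAS is followed by a complete execution of S7.

Let a process be stuck on record $r$. Then $r$ stays in its slot and is never done. If the owner changed infinitely often, $r$ would never be the owner. From some point on, the port of each new owner would lie strictly between those of the previous owner and of $r$ in cyclic order, which is impossible. So there is a last owner $o$, and \cd{o.go} is eventually set. If $o$ were ever done, a complete \cd{Promote} would start with $o$ done and $r$ in its slot, and would replace $o$. So the creator of $o$ never closes its session, and is stuck. As \cd{o.go} is set, it is stuck under the lock.
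\end{proof}

\subsection{A lock that is expensive only during recovery}

\Queue{} (Algorithm~\ref{alg:queue}) keeps one FAS queue for each \emph{epoch}. A process that fails before recording the mode of its node \emph{abandons} that node at Q3. The nodes behind it become \cd{SLOW}. The failed process starts a new epoch and lets the slow nodes through one at a time.

\begin{algorithm}[ht]
\caption{\Queue{} with $k$ ports.}\label{alg:queue}
\small
\begin{verbatim}
a node has fields epoch, mode, done and signals out, grant, left
shared: E = 0; tail[0,1,...] = nil
        node[0..k-1]: dummy nodes with epoch = -1, mode = HEAD, done = true
        A: Scan-Lock with 3 ports;  B: Scan-Lock with k ports
side(x):  if x.mode = HEAD then return x.epoch mod 2 else return 2
Stamp(x): e := E; CAS(x.epoch,nil,e); return x.epoch
Acquire(a):
Q1   x := node[a]
Q2   if x.mode = nil then
Q3       Post(x.out,SLOW); Post(x.left)
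Q4       B.Acquire(a); Repair(Stamp(x)); B.Release(a)
Q5   if x.done then { Post(x.out,x.mode); Post(x.left) }
Q6   if x.mode = nil or x.done then
Q7       x := new node; node[a] := x
Q8       y := FAS(tail[Stamp(x)],x)
Q9       if y = nil then x.mode := HEAD else x.mode := Wait(y.out)
Q10  if x.mode = SLOW then { Post(x.out,SLOW); Wait(x.grant) }
Q11  A.Acquire(side(x))
Release(a):
Q12  x := node[a]; A.Release(side(x))
Q13  x.done := true; Post(x.out,x.mode); Post(x.left)
Repair(e):
Q14  CAS(E,e,e+1)
Q15  for b := 0, ..., k-1 do
Q16      y := node[b]; if Stamp(y) = e then { Post(y.grant); Wait(y.left) }
\end{verbatim}
\end{algorithm}

\begin{lemma}\label{lem:queue}
\Queue{} is correct. A recovering call costs $O(k)$ RMRs, and every other call costs $O(1)$.
\end{lemma}
\begin{proof}
The lock \cd{B} inherits (U1) and (U2), so it has one holder at a time. The only waiter on \cd{y.out} is the successor of $y$, on \cd{y.grant} the creator of $y$, and on \cd{y.left} the holder of \cd{B}. So Lemma~\ref{lem:signal} applies.

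Say that a node has \emph{left}, or is \emph{granted}, once the corresponding signal has a value. A node that has left is abandoned or done, and no session of \cd{A} is open for such a node. A node is replaced at Q7 only after complete posts on \cd{out} and \cd{left}. We use two further facts.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item A process that starts \cd{Repair(e)} holds \cd{B} until it completes such a call. After a failure it repeats the call with the same $e$.
\item Once iteration $b$ of \cd{Repair(e)} finishes, every node of port $b$ that ever receives epoch $e$ has left.
\end{enumerate}
Fact (i) is clear from the code. For (ii), such a node was stored in \cd{node[b]} before some \cd{Stamp} read $E=e$, and hence before the loop began. Either it has been replaced, or the iteration finds it and waits until it has left.

\emph{Safety.} Rule (U2) holds for \cd{A}, and we check (U1). A \cd{HEAD} node is first in its queue or follows a done \cd{HEAD} node. So each epoch has at most one \cd{HEAD} node that is not done. By (i), $E$ reaches $e+2$ only after a complete \cd{Repair(e)}, and by (ii) all nodes of epoch $e$ have then left. This gives (U1) for ports 0 and 1.

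Port 2 is used only for nodes that are granted and have not left. Suppose there are two such nodes. They belong to different ports. By (i) and (ii), a process that granted one of them still holds \cd{B}, so both were granted by one process in calls of \cd{Repair} with the same argument. That process finished the iteration for the smaller port before it granted the node at the larger port, contradicting (ii). So (U1) holds for \cd{A}. A holder of \Queue{} holds \cd{A}, which gives (P1).

\emph{Cost.} An initial call finds a done node and skips Q3--Q4. A reentrant call skips Q3--Q9, already has any grant it needs, and reenters \cd{A}. The stated costs and (P2) follow.

\emph{Progress.} Assume that nobody is stuck under the lock. Then nobody is stuck under \cd{A}, and so nobody is stuck at Q11. Call a node \emph{final} if its creator is stuck in \cd{Acquire} with this node in \cd{node[a]}. Every created node that is not final is replaced or passes through Q13, so it receives complete posts on \cd{out} and \cd{left}.

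Suppose someone is stuck at Q9, and take such a node that is earliest in its queue. Its predecessor $y$ is not final, or has a creator stuck at Q4 or Q10. In each case a post on \cd{y.out} completes, a contradiction.

Suppose someone is stuck at Q16 on a node $y$. It has completed \cd{Post(y.grant)}, so $y$ is not final or has a creator stuck at Q4. In each case a post on \cd{y.left} completes, a contradiction. Thus nobody is stuck under \cd{B}, and so nobody is stuck at Q4.

Finally, suppose someone is stuck at Q10 with a node $x$ of epoch $e$. Following predecessors from $x$ leads to an abandoned node of epoch $e$, whose creator completes \cd{Repair(e)}. By (ii), $x$ has then left. But $x$ is neither abandoned nor done. This proves (P3).
\end{proof}

\subsection{Arbitration trees}

Take any rooted tree, and place at each internal vertex a \Queue{} with one port per child. The leaves are the ports of the resulting \emph{tree lock}. To acquire it, a process acquires the locks on the path from its leaf to the root, always starting at the bottom. It releases them from the root down.

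\begin{lemma}\label{lem:tree}
The tree lock is correct. A call on a leaf of depth $h$ costs $O(h+\Delta)$ RMRs if every vertex on its path has at most $\Delta$ children.
\end{lemma}
\begin{proof}
Let $v_1,\dots,v_h$ be the locks on a process's path, from the bottom. At all times its open sessions are at $v_1,\dots,v_r$ for some $r\ge0$, and it holds $v_1,\dots,v_{r-1}$. Thus a process with a session on a port holds the corresponding child, or has a session on the corresponding leaf. By induction from the leaves, (P1) and (P2) below a vertex give (U1) and (U2) at that vertex. Properties (P1) and (P2) of the tree follow.

For (P3), take a vertex of least depth at which a process is stuck. Some process is stuck under it. That process is not stuck at an ancestor, so it is stuck under the tree lock.

In one ascent, the calls below $v_r$ are reentrant and those above it are initial. At most one call is recovering, and Lemma~\ref{lem:queue} gives the cost.
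\end{proof}

\section{A Lock That Adapts to Labels}\label{sec:window}

\subsection{The construction}

A user of \Window{} supplies a \emph{label} $(e,i)$, a pair of nonnegative integers, in place of a port. The lock is correct for arbitrary labels. It is cheap when concurrent users have distinct labels whose first components are close together and whose second components are small.

Put $W_j=2^{2^j}$ and $d_j=\lceil 2^j/j\rceil$. Let $J\ge1$ be least with $W_J\ge n$. There are $J$ \emph{levels} of \emph{cells}.
\begin{itemize}[itemsep=0pt]
\item Every level $j$ has $d_j$ \emph{common} cells, in a fixed order.
\item Each level $j<J$ also has $W_j^2$ \emph{label} cells, indexed by $\{0,\dots,W_j-1\}^2$.
\item Level $J$ also has one \emph{private} cell for each process.
\end{itemize}
The \emph{probe sequence} of process $p$ with label $(e,i)$ visits the levels in increasing order. At level $j$ it first lists the common cells. If $j<J$ and $i<W_j$, it then lists the label cell $(e\bmod W_j,\,i)$. It ends with the private cell of $p$.

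The cells are the leaves of a tree lock \cd{T}. Those of level $j$ form a balanced subtree with at most $d_j$ children per vertex. Its root is a child of the $j$th vertex of a path that descends from the root of \cd{T}. Level $j$ has at most $W_j^3$ cells. Since $\log d_j\ge j/3$ and $j\le d_j$, they have depth $O(d_j)$. We also have
\begin{equation}\label{eq:d}
d_{j+1}\le2d_j,\qquad \sum_{l\le j}d_l=O(d_j),\qquad d_j=\Theta(\lambda(W_j)).
\end{equation}

\begin{algorithm}[ht]
\caption{\Window{} for process $p$.}\label{alg:window}
\small
\begin{verbatim}
shared: z.user = 0 for every cell z; cur[1..n]: arbitrary cells; tree lock T
Acquire(e,i):
W1   if cur[p].user != p then
W2       for each z in the probe sequence of p and (e,i) do
W3           cur[p] := z; if CAS(z.user,0,p) then break
W4   T.Acquire(cur[p])
Release():
W5   T.Release(cur[p]); cur[p].user := 0
\end{verbatim}
\end{algorithm}

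\subsection{Correctness proof and complexity analysis}

A process \emph{claims} a cell if its CAS at W3 succeeds, and \emph{misses} it otherwise. We assume that users obey (U2), with ``label'' in place of ``port''.

\begin{lemma}\label{lem:wcorrect}
\Window{} satisfies (P1)--(P3), whatever labels are used.
\end{lemma}
\begin{proof}
Process $p$ occupies at most one cell, and that cell is \cd{cur[p]}. So its private cell is free whenever it probes, and the loop ends with a claim. It occupies the cell throughout its session of \cd{T}, and after a failure it skips the loop. Thus \cd{T} is used according to (U1) and (U2), and Lemma~\ref{lem:tree} applies.
\end{proof}

\begin{lemma}\label{lem:common}
An execution of the loop W2--W3 in a request $R$ misses fewer than $2c(R)$ common cells.
\end{lemma}
\begin{proof}
Let $c=c(R)$. Call an execution of the loop a \emph{run}. It is \emph{live} from its start until its process fails without having claimed a cell, or frees the cell that it claimed. At most $c$ runs are live at any time during $R$. Call a run \emph{old} if it began before $R$, and \emph{new} otherwise. Old runs occupy at most $c$ different cells during $R$. Let $z_1,z_2,\dots$ be the other common cells, in probe order.

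We claim that, at any time during $R$, the set $S$ of live new runs that have missed $z_m$ is empty or has size at most $c-m$. Consider the moment when the last member of $S$ missed $z_m$. All of $S$ was live then, and so was the new run occupying $z_m$, which is not in $S$. If $m=1$, this gives $|S|+1\le c$. If $m>1$, all these runs had missed $z_{m-1}$, so $|S|+1\le c-(m-1)$ by induction.

Hence no new run misses $z_c$ during $R$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:wcost}
Let $R$ be a request and $D\ge0$. Suppose every session of $R$ has a label $(e,i)$ with $i\le D$, and every session of another process that overlaps it has a label $(e',i')\ne(e,i)$ with $|e-e'|\le D$. Then each call made in $R$ costs $O(\min\{c(R),\lambda(D),\lambda(n)\})$ RMRs.
\end{lemma}
\begin{proof}
Let $j$ be the highest level that a run of $R$ reaches. By Lemma~\ref{lem:tree} and~\eqref{eq:d}, each call costs $O(d_j)$. This is $O(1)$ if $j=1$.

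Otherwise the cost is $O(d_{j-1})$, and the run passed level $j-1<J$. Then $W_{j-1}<n$, and $d_{j-1}<2c(R)$ by Lemma~\ref{lem:common}. If the run skipped the label cell of that level, then $W_{j-1}\le i\le D$. If it missed that cell, the occupant had a label $(e',i)$ with $e'\ne e$ and $e'\equiv e\pmod{W_{j-1}}$. So again $W_{j-1}\le D$. Now use $d_{j-1}=\Theta(\lambda(W_{j-1}))$.
\end{proof}

\section{An Optimally Failure-Adaptive Lock}\label{sec:main}

\subsection{The main idea}

\VL{} (Algorithm~\ref{alg:main}) protects the CS with a \Window{} \cd{M}. The rest of the algorithm produces labels.

Processes join the FAS queue of the current epoch. Each receives a \emph{token} from its predecessor and passes it on when it exits. The first node in the queue of epoch $e$ takes the token \cd{HEAD}, which stands for the label $(e,0)$.

A process $q$ that fails before recording its token \emph{abandons} its node and closes the epoch. It cannot tell whether anyone is queued behind that node, and it has no label to offer. So it leaves a \emph{voucher}, an empty signal that serves as the token for the nodes behind it. It then joins a later epoch. Once $q$ holds \cd{M}, it can update a counter in isolation, and it \emph{fills} the voucher with an unused label. Waiting for a voucher cannot cause deadlock, because the issuer has moved to a later epoch.

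A process may abandon many nodes before it fills its voucher, and it cannot afford to wake a waiter for each one. The waiters therefore pass one at a time through a \emph{gate} \cd{G[q]}, which is another \Window{}. A waiter keeps the gate while it uses \cd{M}, so the voucher's label has one user at a time. At the gate, its own epoch serves as its label.

\begin{algorithm}[ht]
\caption{\VL{} for process $p$. The \cd{Recover} segment is empty. Every component lock has its own variables.}\label{alg:main}
\small
\begin{verbatim}
a node has fields epoch, token, done and a signal out
a voucher is a signal with an additional field issuer
shared: E = 0; tail[0,1,...] = nil; cnt[0,1,...] = 0
        node[1..n]: dummy nodes with token = HEAD, done = true
        voucher[1..n]: dummy vouchers with val != nil
        M, G[1..n]: Window-Locks
Enter:
V1   x := node[p]
V2   if x.token = nil then                                  // abandon x
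V3       CAS(E,x.epoch,x.epoch+1)
V4       if voucher[p].val != nil then
             voucher[p] := new voucher with issuer = p
V5       Post(x.out,voucher[p])
V6   if x.done then Post(x.out,x.token)
V7   if x.token = nil or x.done then                        // join a queue
V8       x := new node with epoch = E; node[p] := x
V9       y := FAS(tail[x.epoch],x)
V10      if y = nil then x.token := HEAD else x.token := Wait(y.out)
V11  v := x.token; label := (x.epoch,0)
V12  if v != HEAD then { G[v.issuer].Acquire(label); label := Wait(v) }
V13  M.Acquire(label)
V14  u := voucher[p]; m := u.val                            // fill own voucher
V15  if m = nil then { e := E; i := cnt[e]+1; cnt[e] := i; m := (e,i) }
V16  Post(u,m)
Exit:
V17  M.Release()
V18  if v != HEAD then G[v.issuer].Release()
V19  x.done := true; Post(x.out,v)
\end{verbatim}
\end{algorithm}

\subsection{Correctness proof and complexity analysis}

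The \emph{current} node of $p$ is \cd{node[p]}. A node is \emph{active} if it has a token and is not done. The following facts are read off the code.
\begin{enumerate}[label=(F\arabic*),itemsep=0pt]
\item $E$ changes only by increments of one. Once $p$ executes V3 for a node of epoch $e$, we have $E>e$, and all later nodes of $p$ have larger epochs. So $p$ abandons at most one node in each epoch.
\item At the start of a request of $p$, its current node is done and its voucher is filled. So V3--V5 are never executed in the first passage of a request.
\item A session of $p$ on \cd{M} or on a gate lies within the period in which one node of $p$ is active. If that node's token is a voucher $v$, then $v$ is filled and $p$ holds \cd{G[v.issuer]} throughout the session of \cd{M}.
\item A node is replaced at V8 only after a complete post on its signal \cd{out}.
\end{enumerate}
A process that restarts with an active node goes directly to V11. So (F3) gives (U2) for the gates, and Lemma~\ref{lem:wcorrect} applies to them. Only the holder of \cd{G[v.issuer]} waits on a voucher $v$, and only the successor of $y$ waits on \cd{y.out}. So Lemma~\ref{lem:signal} applies to all signals. A process that restarts during a session of \cd{M} therefore passes V12 without waiting, which gives (U2) for \cd{M}.

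\begin{theorem}\label{thm:safe}
\VL{} satisfies ME, BCSR, BE and BR.
\end{theorem}
\begin{proof}
A process in the CS holds \cd{M}, which gives ME. If it fails there, it restarts with an active node. Its calls at V12--V13 are reentrant, and any voucher it waits for is filled. So (P2) gives BCSR. Property (P2) also gives BE, and \cd{Recover} is empty.
\end{proof}

\begin{lemma}\label{lem:token}
At any time, each epoch has at most one active node with token \cd{HEAD}, and, for each $q$, at most one active node whose token is a voucher of $q$. If a node of epoch $e$ has a voucher $v$ of $q$ as its token, then $q$ posted $v$ at V5 on a node of epoch $e$.
\end{lemma}
\begin{proof}
The FAS instructions on \cd{tail[e]} order the enqueued nodes of epoch $e$. A node with token \cd{HEAD} is first, or follows a done node with that token. A node with a voucher of $q$ follows a done node with the same token, or a node on which $q$ posted that voucher at V5. By (F1), $q$ executes V5 for at most one node of the epoch. So the nodes with token \cd{HEAD} are consecutive, as are the nodes with a voucher of $q$. In each such block, all nodes but the last are done.
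\end{proof}

\begin{theorem}\label{thm:live}
\VL{} satisfies SF.
\end{theorem}
\begin{proof}
There is no \cd{await} between V13 and V17, so by (P3) nobody is stuck in \cd{M}. Suppose that some process is stuck, necessarily at V10 or V12. Among the current nodes of stuck processes, take those of largest epoch $e$. Let $x$ be the earliest of them in the queue, and let $p$ be its creator.

\emph{Case 1: $p$ is stuck at V10.} Let $y$ be the predecessor of $x$. By the choice of $x$, the creator of $y$ is not stuck with $y$ as its current node. So it replaces $y$ or completes V19 for $y$. Using (F4), a post on \cd{y.out} completes in either case. This contradicts Lemma~\ref{lem:signal}.

\emph{Case 2: $p$ is stuck at V12.} The token of $x$ is a voucher of some process $q$, and $q$ abandoned a node of epoch $e$ by Lemma~\ref{lem:token}. If $q$ were stuck, its current node would be a later one, of epoch greater than $e$ by (F1). So $q$ is not stuck, and all its requests are satisfied.

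After storing any voucher at V4, $q$ therefore eventually completes V16. The voucher is not replaced before then. Indeed, it can be replaced only once filled, and from its filling until a complete execution of V16 the node of $q$ stays active, so V4 is skipped. Thus every voucher that $q$ issues receives a complete post, and nobody is stuck waiting for one. It follows that nobody is stuck under \cd{G[q]}, and by (P3) nobody is stuck in \cd{G[q]}. So $p$ is not stuck at V12, a contradiction.
\end{proof}

The next three lemmas verify the hypotheses of Lemma~\ref{lem:wcost}.

\begin{lemma}[labels are distinct]\label{lem:distinct}
Overlapping sessions of the same gate, or of \cd{M}, have different labels.
\end{lemma}
\begin{proof}
A session of \cd{G[q]} with label $(e,0)$ belongs to an active node of epoch $e$ with a voucher of $q$. A session of \cd{M} with label $(e,0)$ belongs to an active node of epoch $e$ with token \cd{HEAD}. In each case the node is unique by Lemma~\ref{lem:token}.

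Every other label is the value of a voucher and has second component at least 1. Only the holder of \cd{M} executes V15, and it increments the counter before it posts the label. So different vouchers receive different labels. By (F3), all sessions of \cd{M} that use one voucher hold the same gate, so they do not overlap.
\end{proof}

Let $E_R$ denote the value of $E$ when request $R$ begins.

\begin{lemma}[second components are small]\label{lem:small}
If $R$ opens a session with label $(e,i)$ at time $t$, then $i\le F(R)$, and $e$ lies between $E_R$ and the value of $E$ at time $t$.
\end{lemma}
\begin{proof}
By (F2), the active node $x$ was created during $R$, so its epoch is at least $E_R$. This settles the case $i=0$.

Otherwise $(e,i)$ is the value of a voucher. By Lemma~\ref{lem:token}, its issuer posted it at V5 on a node with the same epoch as $x$. The voucher was empty then, because of V4, and $E$ already exceeded that epoch. The value $e$ was read from $E$ later, and before $t$. Hence $e>E_R$.

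Before time $t$, the counter \cd{cnt[e]} was incremented by $i$ different passages. Each found an empty voucher, so by (F2) none is the first passage of its request. Assign to each the failure that ended the preceding passage of the same request. These $i$ failures are distinct and occur before $t$. Each passage read $E=e>E_R$, so its request was pending at a time during $R$. By Proposition~\ref{prop:count}, all $i$ failures are counted in $F(R)$.
\end{proof}

\begin{lemma}[first components are close]\label{lem:close}
If requests $R$ and $R'$ have sessions with labels $(e,i)$ and $(e',i')$ open at the same time $t$, then $|e-e'|\le F(R)+1$.
\end{lemma}
\begin{proof}
Assume $e\ne e'$, and let $R^*$ be the one of the two requests whose label has the smaller first component. Let $g$ be an integer strictly between $e$ and $e'$. By Lemma~\ref{lem:small}, $E_{R^*}<g$, and $E>g$ at time $t$.

So before $t$ some process executed V3 for a node of epoch $g$. The passage that created this node read $E=g$, and later ended in a failure $f_g$. This failure occurred after $R^*$ began and before $t$. Since $R^*$ is pending at time $t$, which lies in $R$, Proposition~\ref{prop:count} shows that $f_g$ is counted in $F(R)$.

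A passage executes V8 at most once, so different values of $g$ give different failures. There are $|e-e'|-1$ such values.
\end{proof}

\begin{theorem}[main theorem]\label{thm:main}
\VL{} is a deterministic RME algorithm that uses read, write, CAS and FAS, with unbounded memory and counters. It satisfies ME, SF, BCSR, BE and BR. In both the CC and DSM models, every passage of a request $R$ incurs
\[
O\bigl(\min\{c(R),\ \lambda(F(R)),\ \lambda(n)\}\bigr)
\]
RMRs.
\end{theorem}
\begin{proof}
Correctness is given by Theorems~\ref{thm:safe} and~\ref{thm:live}. A passage makes at most four calls to \Window{}s and incurs $O(1)$ other RMRs. By Lemmas~\ref{lem:distinct}--\ref{lem:close}, Lemma~\ref{lem:wcost} applies to \cd{M} and to every gate with $D=F(R)+1$.
\end{proof}

In a history without failures every token is \cd{HEAD}, and processes enter the CS in the order of their FAS instructions at V9. So the lock is then first-come-first-served, as is the lock of~\cite{DM20}.

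\section{Lower Bounds}\label{sec:lower}

In this section algorithms are deterministic and use only read, write, CAS and FAS. Neither the number nor the size of their variables is restricted. All statements hold in each of the two memory models.

\subsection{Dependence on failures}

We use the theorem of Chan and Woelfel in the form stated in Sections~1 and~3.1 of their paper.

\begin{theorem}[\cite{CW21}]\label{thm:cw}
Every deadlock-free RME algorithm for $m$ processes has a history in which each process makes at most one request and fails at most once, and some passage incurs $\Omega(\log m/\log\log m)$ RMRs.
\end{theorem}

\begin{corollary}
When $\min\{F,n\}$ exceeds an absolute constant, the optimal worst-case RMR complexity of an $n$-process RME algorithm, over passages of requests $R$ with $F(R)\le F$, is $\Theta(\lambda(\min\{F,n\}))$. \VL{} attains it for all $F$ simultaneously.
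\end{corollary}
\begin{proof}
Let only $m=\min\{F,n\}$ processes take steps. In the DSM model, give the modules of the others to one participant, which can only reduce the cost. The history of Theorem~\ref{thm:cw} has at most $m\le F$ failures in total. The upper bound is Theorem~\ref{thm:main}.
\end{proof}

\subsection{Dependence on contention}

Since $\sqrt F$ can be replaced by $\lambda(F)$, one might hope to replace $c$ by $\lambda(c)$. We show that this is impossible. The \emph{contention} of a history is the largest number of requests pending in it at one time.

\begin{theorem}\label{thm:cont}
For every $T\ge1$ there is $n_0$ such that every RME algorithm for $n\ge n_0$ processes has a history of contention at most $T+1$ in which some passage incurs at least $T$ RMRs.
\end{theorem}

We erase processes that others would notice, as Anderson and Kim do~\cite{AK,KA}. We hide a FAS by crashing the process that overwrites it, as Chan and Woelfel do~\cite{CW21}. To keep the contention low, we prepare the hidden processes one after another rather than all at once. The only progress property we use is that a process running alone, with no other request pending, passes through the CS and completes its request.

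Suppose that every passage in every history of contention at most $T+1$ incurs fewer than $T$ RMRs. Let $\home(p)$ be the set of variables in $p$'s module in the DSM model, and the empty set in the CC model. In such a history, a process that makes one request accesses fewer than $T$ variables outside its home if it does not fail, and fewer than $2T$ if it fails once.

A \emph{base} is a finite history of contention at most $T$ with no request pending at its end. A process is \emph{fresh} if it takes no step in the base. Consider a finite schedule $\sigma$ of ordinary and crash steps of fresh processes, and a set $V$ of fresh processes called \emph{ghosts}. For $S\subseteq V$, let $H_S$ be the history obtained by running $\sigma$ after the base, omitting the steps of $V\setminus S$. We write $H_p$ for $H_{\{p\}}$.

\begin{definition}[plan]
Let $0\le j\le T$. The pair $(\sigma,V)$, together with pairwise disjoint sets of variables $Y_p$ ($p\in V$) called \emph{territories}, is a \emph{plan of rank $j$} if the following hold for every $S\subseteq V$ with $|S|\le1$.
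\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The part of $H_\emptyset$ after the base has contention at most $j$.
\item $Y_p$ consists of $\home(p)$ and some of the variables that $p$ accesses in $H_p$.
\item In $H_S$, each non-ghost in $\sigma$ issues the same instructions as in $H_\emptyset$, makes one request, fails at most once, and completes the request.
\item In $H_S$, each $p\in S$ issues the same instructions and gets the same responses as in $H_p$. It does not fail, does not go beyond the start of its first CS, and incurs at least $j$ RMRs.
\item At the end of $H_S$, the variables of $Y_p$ for $p\in S$ have the same values as at the end of $H_p$. All others have the same values as at the end of $H_\emptyset$.
\end{enumerate}
The plan is \emph{joint} if these conditions also hold for $|S|=2$.
\end{definition}

Discarding a ghost together with its steps preserves all these conditions. Let $\mathsf P(j)$ be the following statement: for every $M$ there is $N$, depending only on $T$, $j$ and $M$, such that for any base, any $N$ fresh processes suffice to form a plan of rank $j$ with $M$ ghosts. Let $\mathsf J(j)$ be the same statement for joint plans.

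\begin{lemma}\label{lem:join}
$\mathsf P(j)$ implies $\mathsf J(j)$.
\end{lemma}
\begin{proof}
We use induction on $M$. A plan with one ghost is joint. Suppose that $N'$ processes suffice for a joint plan with $M-1$ ghosts, and put $K=2TN'+1$.

First form a plan of rank $j$ with $K$ ghosts. These ghosts access the homes of fewer than $TK$ other processes. So among $N'+TK$ further fresh processes there are $N'$ whose homes meet none of the $K$ territories. Use them to form a joint plan of rank $j$ with $M-1$ ghosts, taking the history $H_\emptyset$ of the first plan as the base.

A process of the second plan issues the same instructions in all of that plan's histories in which it occurs. So these processes access fewer than $2TN'$ variables outside their own homes in total. Hence some ghost $p$ of the first plan has a territory that they never access. By (b), $Y_p$ is disjoint from the territories of the second plan.

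Discard the other ghosts of the first plan and concatenate the two schedules. At the end of the first part, the presence of $p$ affects shared memory only within $Y_p$. So the second part runs identically with and without $p$. The result is a joint plan of rank $j$ with $M$ ghosts.
\end{proof}

\begin{lemma}\label{lem:step}
For $j<T$, $\mathsf J(j)$ implies $\mathsf P(j+1)$.
\end{lemma}
\begin{proof}
Given $M$, take a joint plan of rank $j$ with $2T(3M(M+2T)+1)$ ghosts. For each ghost $p$, consider running $p$ alone after $H_p$ until it reaches the CS. Let $A_p$ be the set of variables that it accesses in this solo run. Then $A_p$ meets fewer than $T$ territories of other ghosts. A directed graph with out-degrees below $T$ has an independent set containing at least a $1/(2T)$ fraction of its vertices. So we can keep $3M(M+2T)+1$ ghosts such that
\begin{equation}\label{eq:indep}
A_p\cap Y_q=\emptyset\qquad\text{whenever }p\ne q.
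\end{equation}

For each $p$, append to $\sigma$ the longest prefix of its solo run that contains no RMR. These steps modify only $\home(p)$. By (e) and~\eqref{eq:indep}, they get the same responses when another ghost is present, so the plan remains joint. By ME, at most one ghost has now reached the CS, and we discard it. Each remaining ghost $p$ is about to access a variable $z_p\in A_p$, and this step is an RMR in $H_p$.

If $M$ of the variables $z_p$ are distinct, keep the corresponding ghosts, append their steps and add $z_p$ to $Y_p$. The territories remain disjoint by~\eqref{eq:indep}, and we have a plan of rank $j+1$.

Otherwise, at least $3(M+2T)$ ghosts share one variable $z$, and we keep only these. By~\eqref{eq:indep}, $z$ lies in none of their territories. So it has the same value $u$ at the end of every $H_S$ with $|S|\le2$. We can keep $M+2T$ ghosts whose pending steps are all of one of three kinds:
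\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item steps that leave the value $u$ unchanged;
\item writes or FAS instructions that change it;
\item CAS instructions that change it.
\end{enumerate}
In case (1), appending the steps gives a plan of rank $j+1$.

In the other cases, choose a ghost $\alpha$ and make it a non-ghost. The new $H_\emptyset$ and $H_p$ then begin as the old $H_\alpha$ and $H_{\{\alpha,p\}}$, and the contention in (a) is at most $j+1$. In case (2), append the steps of the ghosts, then the step of $\alpha$, then a crash of $\alpha$. In case (3), append the step of $\alpha$, then its crash, then the steps of the ghosts, whose CAS instructions now fail.

In both cases $z$ ends with the value written by $\alpha$, and the private state of $\alpha$ is reset, whether or not a ghost $p$ is present. So shared memory in $H_p$ and $H_\emptyset$ still differs only within $Y_p$, and $p$ has incurred one more RMR.

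Finally, append the solo run in which $\alpha$ completes its request after $H_\emptyset$. Outside $\home(\alpha)$, which meets no remaining territory, it accesses fewer than $2T$ variables. Discard the ghosts whose territories it accesses. At least $M$ remain, and the run is the same in the presence of any one of them. This is a plan of rank $j+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
The empty schedule with $Y_p=\home(p)$ proves $\mathsf J(0)$. Lemmas~\ref{lem:join} and~\ref{lem:step} then give $\mathsf P(T)$. For $n$ large enough in terms of $T$, there is thus a plan of rank $T$ with one ghost $p$ over the empty base. The history $H_p$ has contention at most $T+1$, and $p$ incurs at least $T$ RMRs in one passage. This contradicts our supposition.
\end{proof}

The number $n_0$ in this proof grows very rapidly with $T$, as does the number of failures it may use. The theorem excludes a bound of $o(c)$ that is independent of $n$ and $F$. It does not settle the dependence on $c$ when $n$ or $F$ is moderate.

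\section{Related Work}\label{sec:related}

Golab and Ramaraju~\cite{GR} formulated RME and gave locks of constant failure-free cost, one of which resets a damaged lock under the protection of an auxiliary lock. Golab and Hendler~\cite{GH17} introduced trees of repairable queue locks. Jayanti, Jayanti and Joshi~\cite{JJJ19} corrected that approach and extended it to the DSM model. Section~\ref{sec:ported} follows this line of work. Our queues descend from the MCS lock~\cite{MCS} and from Craig's lock~\cite{Craig}, in which a process waits on its predecessor's node.

The closest work is that of Dhoked and Mittal~\cite{DM20,DM21}. They introduced consequence intervals and a queue lock in which a failed process gives up its node and retries. We use both ideas. They stack such locks as filters, so that reaching the $x$th filter takes $\Omega(x^2)$ failures. Vouchers and sliding-window labels take the place of this stack in our algorithm. Their extended paper also treats fairness and memory reclamation.

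Katzan and Morrison~\cite{KM} gave an abortable, contention-adaptive lock based on fetch-and-add. Acquiring a small name and then entering a lock through the corresponding port is an established route to contention adaptivity~\cite{AB,KM}, and our common cells are an instance of it. Chan and Woelfel~\cite{CW20} achieved constant amortized cost, with a worst case that grows linearly in the number of failures.

For system-wide failures, constant RMR complexity is possible~\cite{GH18,JJJ23}. Those algorithms use epoch numbers to reset or replace a damaged queue lock. We use epochs in a similar way, but under individual failures many epochs can be in use at once.

Chan and Woelfel~\cite{CW21} proved the worst-case lower bound used in Section~\ref{sec:lower}. Chan, Giakkoupis and Woelfel~\cite{CGW} proved a trade-off between RMR complexity and word size. Kim and Anderson~\cite{KA} excluded $o(c)$ RMR complexity for ordinary mutual exclusion from reads and writes. Theorem~\ref{thm:cont} gives the same conclusion with CAS and FAS when processes can fail.

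\section{Conclusion, Discussions and Future Work}\label{sec:concl}

\subsection{Fetch-and-add}

Our construction can also make use of the bit-mask technique of Katzan and Morrison~\cite{KM}.

\begin{theorem}\label{thm:faa}
If fetch-and-add on $w\ge2$ bits is also available, then Theorem~\ref{thm:main} holds for a variant of \VL{} with the bound $O(\min\{c(R),\,1+\log_w(F(R)+1),\,1+\log_w n\})$.
\end{theorem}
\begin{proof}
Give a \Scan{} with $k\le w$ ports a mask with one bit per port. After S1, a process reads its bit and, if it is clear, sets it by fetch-and-add. It clears the bit in the same way just before S3. In place of the loop at S5, \cd{Promote} reads the mask and executes S6 only for the first set bit, if any, in the same cyclic order.

A set bit implies that the record in that slot is not done, and no record becomes done while a done record is the owner. The bit of a process stuck in \cd{Acquire} stays set, and setting a bit is followed by a complete \cd{Promote}. So the proof of Lemma~\ref{lem:scan} applies, with ``$r$ is in its slot'' strengthened to include that its bit is set. Every call now costs $O(1)$ RMRs.

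Use these locks at the vertices of the tree, so that a call costs $O(h)$ at depth $h$. In Section~\ref{sec:window}, take $W_j=w^{2^j}$, $d_j=2^j$ and subtrees with $w$ children per vertex. The cells of level $j$ again have depth $O(d_j)$, and now $d_j=\log_wW_j$. Lemma~\ref{lem:wcost} therefore holds with $1+\log_w x$ in place of $\lambda(x)$ for $x\ge1$. Section~\ref{sec:main} is unchanged.
\end{proof}

For $w=\Theta(\log n)$, the cost thus stays constant under polylogarithmically many recent failures.

\subsection{Memory}

Our algorithm never reuses a record. Its counters, and hence the used parts of the arrays \cd{tail} and \cd{cnt}, are bounded only by the total number of failures in the history. We assume that a pointer or a label fits in one variable. We have not shown that the reclamation scheme of~\cite{DM21} can be applied to our lock.

\subsection{Conclusion}

With read, write, CAS and FAS and unrestricted memory, the RMR complexity of deterministic RME under $F$ recent failures is $\Theta(\log m/\log\log m)$, where $m=\min\{F,n\}$. Two questions remain. Can this bound be attained with a bounded number of bounded variables? And what is the exact complexity when $c$, $F$ and $n$ are all restricted at once?

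\end{document}
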